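# Learning an Influence Graph under a Spectral Condition Takes Θ(n/log n) Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagewadi and Chatterjee introduced a Markov process in which the nodes of a directed graph emit binary strings. They stated that a greedy algorithm learns an $n$-node graph from $O(\log n)$ time steps if every edge has a fixed entropy gap and the influence matrix has small spectral radius. We show that, under these hypotheses and for failure probability $1/n$, every estimator needs order $n/\log n$ steps in the worst case. This order is optimal when the string lengths do not depend on the hidden state. More generally, if Katz centralities are at most $\tau$, the optimal order is $(\tau/\log^2\tau)\log n$ with the spectral condition and $\tau\log n$ without it. The lower bound comes from an acyclic network of in-degree two whose output falls silent for long periods. The greedy algorithm attains both rates.

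## I. Introduction

A basic question about a networked Markov process is how long it must be observed before its influence graph can be recovered. We study this question for the process of Bagewadi and Chatterjee [1]. Each node has a hidden parameter in $[0,1]$ and emits a random number of bits with that bias. The parameter then moves toward a weighted average of the bits recently emitted by the node's neighbors.

The guarantee in [1] rests on two hypotheses. Each neighbor must lower a conditional entropy by a fixed amount, and the influence matrix must have small spectral radius. An acyclic network satisfies the second hypothesis however deep it is. Such networks arise in two of the motivating applications.

**Social networks:** An opinion may pass along a long chain of agents who repeat it faithfully, and it may reach one agent along routes of different lengths.

**Nervous systems:** Delay lines and feed-forward chains are standard models of short-term memory.

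We determine how many samples this depth costs.

### A. Main Contribution

Let $\tau$ bound the expected number of links through which an emitted bit can be traced back. We construct stationary acyclic networks on which every estimator with failure probability $\gamma$ needs

$$\Omega\Big(\frac{\tau}{\log^2\tau}\log\frac{n}{\tau\gamma}\Big)$$

steps. Their degrees, entropy gap and weights between distinct nodes are of constant order. Their spectral radius, and the second eigenvalue of their transition matrix, are arbitrarily small. Since $\tau$ can be of order $n$, no smallness condition on these eigenvalues gives logarithmic sample complexity.

When the string lengths do not depend on the hidden state, we prove a matching upper bound on all graphs, with or without cycles. The spectral condition is therefore worth a factor of order exactly $\log^2\tau$. The main tool is an inequality between the long-run and instantaneous variances of a nonnegative linear network (Lemma 7).

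### B. Organization

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV introduces a backward random walk and the construction. Sec. V states the results, Sec. VI proves them, and Sec. VII concludes.

## II. Related Literature

### A. Applications

Goldman [3] and Ganguli, Huh and Sompolinsky [4] showed that feed-forward neural networks can retain a signal much longer than their eigenvalues suggest. Our construction uses this idea, but it must also keep every edge informative. Vojnovic and Zhou [5] studied inference for voter models, where consensus limits the available information.

### B. Analytical Guarantees

The RecGreedy algorithm and its entropy gap condition are due to Ray, Sanghavi and Shakkottai [2], for i.i.d. samples. For Markov processes, the bounds in [6], [7] are proportional to the mixing time times $\log n$. The lower bounds for Bernoulli autoregressions [7] and Hawkes networks [8] use Fano's inequality and are logarithmic in $n$ for fixed degrees and weights. It is known that eigenvalues need not govern time averages of nonreversible chains [9], [10]. That fact alone does not prevent a graph from being learned by other means.

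We use the classical duality between voter models and coalescing walks [12]. Lemma 6 is an inhomogeneous counterpart of the survival estimate of Bramson and Griffeath [13], and we prove it directly.

The closest work is [1], whose spectral condition is reused in [11]. The proof of [1, Theorem 1] uses its parameter $\epsilon$ only as an entropy gap, in the sense of (2) below. Read in this way, that theorem is contradicted by our Theorem 1. The step that fails is [1, Lemma 8], which applies the inequality of [9] with the second eigenvalue in place of an operator norm. The proof of [1, Lemma 3] also proposes a particular value of $\epsilon$ that involves the smallest conditional probability. We make no claim about the weaker statement obtained with that value.

## III. Model

Let $G=(V,E)$ have $n$ nodes, and let $\mathcal N_v=\{u\ne v:(u,v)\in E\}$. At time $t$, node $v$ emits

$$M_v(t)=1+\min\{\mathrm{Poisson}(\mu_v(X_v(t))),\bar M\}$$

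independent Bernoulli$(X_v(t))$ bits, where $\mu_v$ is $L$-Lipschitz. Let $N_v(t)$ be the number of ones and $Y_v(t)=N_v(t)/M_v(t)$. The hidden parameters obey

$$X_v(t+1)=(1-\alpha_v)\big((1-\beta)Z_v(t+1)+\beta l_v\big)+\alpha_v\sum_{u\in\mathcal N_v\cup\{v\}}\sum_{r=0}^{d-1}a^{(r)}_{uv}Y_u(t-r).\tag{1}$$

Here $\alpha_v,\beta\in(0,1)$ and $l_v\in[0,1]$. For each $v$ the weights are nonnegative and sum to one. The $Z_v(t)\in[0,1]$ are independent, with laws not depending on $t$. The process is stationary, and $\mathcal F_t$ denotes the history of $Y$ through time $t$.

Except in Proposition 2, we assume *constant activity*: each $\mu_v$ is a constant, so $L=0$. Our lower bounds then also apply to the larger class that allows $L>0$.

**The learning problem:** Recover every $\mathcal N_v$ from $\{(N_v(t),M_v(t)):v\in V,\ 0\le t<T\}$ with probability at least $1-\gamma$.

Logarithms are natural. The positive constants $c,C$ may change from line to line.

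## IV. Useful Mathematical Structures

Let $H(v_+|v,Q)$ be the entropy of $Y_v(t+1)$ given the last $d$ values of the nodes in $Q\cup\{v\}$. A model has *entropy gap* $\epsilon$ if

$$H(v_+|v,Q)-H(v_+|v,Q,u)>\epsilon\quad\text{for all }v,\ u\in\mathcal N_v,\ Q\subseteq V\setminus\{u\}.\tag{2}$$

Our examples also satisfy Assumption 1 of [1], which we call $\mathrm A(\epsilon')$. For the same $v,u,Q$, it requires the following. Whatever the last $d$ values on $Q\cup\{v\}$ are, conditioning further on some values at $u$ moves the law of $Y_v(t+1)$ by more than $\sqrt{\epsilon'}$ in $\ell_1$.

Put $A_{vu}=\alpha_v\sum_ra^{(r)}_{uv}$, let $\rho$ be the spectral radius of $A$, and let $\Gamma=(I-A)^{-1}$. For $d=1$, the spectral condition of [1] is $2(\bar\mu+L)\rho<1$, where $\bar\mu=\max_v\sup\mu_v$. We call the largest Katz centrality, $\max_v\sum_u\Gamma_{vu}$, the *horizon*. It is at most $1/(1-\max_v\alpha_v)$.

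**The backward walk.** From $v$, this walk jumps to $u$ in $r+1$ time units with probability $\alpha_va^{(r)}_{uv}$, and it dies with probability $1-\alpha_v$. Let $p_r(v,x)$ be the probability that the walk from $v$ visits $x$ at elapsed time $r$, with $p_r=0$ for $r<0$. Let $\zeta$ be the time of its last visit.

**Lemma 1.** Suppose that the horizon is at most $\tau$.

(a) We have $\sum_rp_r(v,x)=\Gamma_{vx}\le1/(1-\rho)$ and $\mathbb E_v\zeta\le d\tau$. In particular, the horizon is at most $n/(1-\rho)$.

(b) For each $v$ and $a\ge0$ there is a measure $\nu$ of mass $\mathbf P_v(\zeta\ge a)$ such that, for all $m,x$,
$$\sum_{a\le r<a+m}p_r(v,x)\le\sum_y\nu(y)\sum_{r<m}p_r(y,x).$$

(c) With $\xi_x(t)=Y_x(t)-\mathbb E[Y_x(t)|\mathcal F_{t-1}]$,
$$\mathbb E[Y_v(t+r)|\mathcal F_t]-\mathbb E[Y_v(t+r)|\mathcal F_{t-1}]=\sum_xp_r(v,x)\xi_x(t).$$

(d) Two copies with arbitrary histories through time $t$ can be coupled so that $\mathbb E|Y_v(t+r)-Y'_v(t+r)|\le\mathbf P_v(\zeta\ge r)$. If the histories differ only at $(x,t)$, by $\Delta$, the bound improves to $\Delta\,p_r(v,x)$.

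*Proof.* The entry $\Gamma_{vx}$ counts expected visits, so $\Gamma_{vx}\le\Gamma_{xx}$. A diagonal entry of the nonnegative matrix $\Gamma$ is at most its spectral radius, $1/(1-\rho)$. Each jump lasts at most $d$ units, and (a) follows. For (b), restart the walk at its first visit at or after time $a$. Iterating (1) gives (c). For (d), give both copies the same $Z$, the same $M$ and the same uniform variables for their bits. Then $\mathbb E|Y_v-Y_v'|=\mathbb E|X_v-X_v'|$, and we iterate (1) again. ∎

**The cascade.** Fix $J\ge1$ and $K=2^J$. For $0\le a\le J$, set

$$\lambda_a=\min\{2^a,\ 600J,\ 600(J+1-a)^2\},\qquad D_a=2^a\lambda_a.$$

Stage $k\in\{1,\dots,K\}$ has *class* $a$ if $2^a$ is the largest power of two dividing $K+1-k$. Its delay is then $\ell_k=D_a$. The cascade starts with a root $u_0$, and stage $k$ adds:

- a delay line $u_{k-1}\to w_{k,1}\to\dots\to w_{k,\ell_k}$;
- a *mixer* $v_k$, with weight $2/3$ on $u_{k-1}$ and $1/3$ on $w_{k,\ell_k}$;
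- an output $u_k$, whose only parent is $v_k$.

The cascade ends with a *tail* $u_K\to w_{K+1,1}\to w_{K+1,2}$.

We take $d=1$, $\bar M=2$, $\beta=l_v=1/2$ and fair bits $Z_v(t)$. Mixers have $\mu=1$. All other nodes have $\mu=0$ and so emit one bit. In the *ideal* cascade, the root has $\alpha=0$, and the other nodes have $\alpha=1$ and no self-influence. We later perturb these boundary values.

In the ideal cascade, put $U_k(t)=Y_{u_k}(t+2k)$. The $U_0(t)$ are independent fair bits. Given the earlier stages, the $U_k(t)$ are independent bits with means $\frac23U_{k-1}(t)+\frac13U_{k-1}(t-\ell_k)$.

Thus $U$ has the law of a genealogy. Independently, each *site* $(k,t)$ copies $(k-1,t)$ with probability $2/3$ and $(k-1,t-\ell_k)$ with probability $1/3$. The delays are chosen so that the two inputs of a mixer often differ, yet $K$ consecutive sites of the last stage have only $O(1)$ root ancestors on average.

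## V. Algorithm and Lower Bound

We first state the lower bound, which applies to every estimator.

**Theorem 1.** There are absolute constants $\epsilon_0,\epsilon_0',c,C>0$ with the following property. Let $\rho_0>0$, $\tau\ge C$, $n\ge C\tau$ and $0<\gamma\le1/4$. There is a finite family of $n$-node models with $d=1$, $\bar M=2$, $\bar\mu=1$ and $L=0$ such that:

1. apart from self-loops, each graph is acyclic, with in- and out-degrees at most two and weights at least $1/4$;
2. each model has entropy gap $\epsilon_0$, satisfies $\mathrm A(\epsilon_0')$, and has horizon at most $\tau$;
3. both $\rho$ and the second largest eigenvalue modulus of the chain $Y$ are at most $\rho_0$;
4. every estimator fails with probability greater than $\gamma$ on some member if
$$T\le c\,\frac{\tau}{\log^2\tau}\log\frac{n}{\tau\gamma}.$$

The upper bound is attained by RecGreedy($\epsilon$) [1], [2], which uses plug-in entropy estimates $\hat H$. For each $v$, it starts with $\hat{\mathcal N}_v=\emptyset$ and repeats the following round.

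1. Set $Q=\hat{\mathcal N}_v$.
2. While $\max_u[\hat H(v_+|v,Q)-\hat H(v_+|v,Q,u)]>\epsilon/2$, add a maximizer to $Q$.
3. If nothing was added, stop. Otherwise put the last added node into $\hat{\mathcal N}_v$.

**Theorem 2.** Suppose that a model with constant activity has entropy gap $\epsilon$ and horizon at most $\tau$, where $\tau\ge2$. Put
$$\tau_*=\min\Big\{\tau,\ \frac{\tau}{(1-\rho)^2\log^2\tau}\Big\}.$$
RecGreedy($\epsilon$) recovers the graph with probability at least $1-\gamma$ if $T\ge C\tau_*\log(n/\gamma)$, where $C$ depends only on $\epsilon,d,\bar M$.

The next two results cover the absence of a spectral condition and the case $L>0$.

**Proposition 1.** Let $\tau\ge2$, $n\ge C$ and $\gamma\le1/4$. Over models with $d=1$, entropy gap $\epsilon_0$ and horizon at most $\tau$, every estimator needs $c\tau\log(n/\gamma)$ steps.

**Proposition 2.** Suppose that a model has entropy gap $\epsilon$ and $(1+L)\rho\le\rho_0<1$. Then RecGreedy($\epsilon$) succeeds with probability at least $1-\gamma$ from $Cn\log(n/\gamma)$ steps, where $C$ depends only on $\epsilon,d,\bar M,L,\rho_0$.

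**Corollary 1.** Fix $d=1$, $\bar M=2$, $0<\epsilon\le\epsilon_0$ and $0<\rho_0<1$, and let $\gamma=1/n$. Among models with constant activity and entropy gap $\epsilon$, the minimax sample complexity has the following order.

| Further hypotheses | Sample complexity |
|---|---|
| $\rho\le\rho_0$ | $n/\log n$ |
| $\rho\le\rho_0$ and horizon at most $\tau$, for $C\le\tau\le n/C$ | $(\tau/\log^2\tau)\log n$ |
| horizon at most $\tau$, for $\tau\ge2$ | $\tau\log n$ |

The second row follows from Theorems 1 and 2, and the third from Proposition 1 and Theorem 2. For the first, take $\tau=n/C$ in Theorem 1 and $\tau=n/(1-\rho_0)$ in Theorem 2.

## VI. Proofs

We state three lemmas and deduce the results from them. Their proofs follow in Sec. VI-A. The first two concern the ideal cascade, and their constants are absolute.

**Lemma 2.** For every edge $(u,v)$ with $u\ne v$:

(a) there is a function $\psi$ with $|\psi|\le C_\psi$ such that $\mathbb E[\psi(Y_v(1))\mid Y(0)=y]=y_u$ for every state $y$;

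(b) $\mathbb E\,\mathrm{Var}(Y_u(0)\mid Y_{V\setminus\{u\}}(0))\ge c_0$.

**Lemma 3.** The output $U_K$ vanishes on a given interval of $T$ sites with probability at least $2^{-C(1+T/K)}$.

**Lemma 4.** In the setting of Theorem 2, let $\phi$ take values in $[0,1]$, let $0\le r_i\le d$, and put
$$S=\sum_{t=d}^{T-1}\phi\big(Y_{v_1}(t-r_1),\dots,Y_{v_q}(t-r_q)\big)$$
for arbitrary nodes $v_1,\dots,v_q$. For $\delta>0$ and $T\ge C\tau_*$,
$$\mathbf P(|S-\mathbb ES|>\delta T)\le Cn\,e^{-cT/\tau_*}.$$
The constants depend only on $q,\delta,d,\bar M$.

*Proof of Theorem 1.* At most $K/2^a$ stages have class $a$, so $\sum_k\ell_k\le K\sum_a\lambda_a\le1200KJ^2$. A cascade therefore has at most $1300KJ^2$ nodes. Choose the largest $J$ with $2600KJ^2\le\tau$. Then $K\ge c\tau/\log^2\tau$, and the ideal horizon is at most $\tau/2$.

Take $R=\lfloor n/\tau\rfloor$ disjoint cascades, and make the remaining nodes isolated roots. In each cascade, the two tail labels can be assigned in either order. This gives $2^R$ different graphs.

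*Indistinguishability.* Choose the orders uniformly at random and run the ideal dynamics. Call a cascade *silent* if $Y_{u_K}$ vanishes on $[-2,T-1]$. Silence does not depend on the order, and by Lemma 3 it has probability $p\ge2^{-C(1+T/K)}$. Reversing the order in the first silent cascade leaves all the data unchanged. Hence every estimator has average error at least
$$\tfrac12\big(1-(1-p)^R\big)\ge\tfrac12(1-e^{-Rp}).\tag{3}$$
For suitable constants, the bound on $T$ gives $Rp\ge4\gamma$. Then (3) is strictly greater than $\gamma$.

*Entropy gap.* The entropy drop is an expected Kullback–Leibler divergence between two conditional laws of $Y_v(1)$. By Lemma 2(a), the means of $\psi$ under these laws differ by $Y_u(0)-\mathbb E[Y_u(0)|Y_{Q\cup\{v\}}(0)]$. Pinsker's inequality and Lemma 2(b) give
$$H(v_+|v,Q)-H(v_+|v,Q,u)\ge\frac{\mathbb E\,\mathrm{Var}(Y_u(0)\mid Y_{Q\cup\{v\}}(0))}{2C_\psi^2}\ge\frac{c_0}{2C_\psi^2}.\tag{4}$$
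Fix $\epsilon_0>0$ smaller than both this number and $1/24$.

*Perturbation.* Give each root $\alpha=\eta$ and self-weight one. Give every other node $\alpha=1-\eta$ and self-weight $\eta$, and multiply its other weights by $1-\eta$. The matrix $A$ is triangular, so $\rho\le\eta$.

At $\eta=0$ the finite chain $Y$ forgets its initial state in finitely many steps. Its stationary law is therefore unique, and all its eigenvalues except one are zero. The stationary law, the eigenvalues, the entropies, the horizon and the law of the data are all continuous at $\eta=0$. Fixing the largest admissible $T$, we obtain every claim except $\mathrm A(\epsilon_0')$ by taking $\eta>0$ small.

For small $\eta>0$, every state has positive probability, and the identity in Lemma 2(a) holds up to an error of $1/8$. Fix any values on $Q\cup\{v\}$. The conditional means of $\psi(Y_v(1))$ given also $Y_u(0)=1$ and given also $Y_u(0)=0$ differ by at least $3/4$. One of them differs by at least $3/8$ from the mean without this extra conditioning. The corresponding laws are at least $3/(8C_\psi)$ apart in $\ell_1$, which proves $\mathrm A(\epsilon_0')$ with $\epsilon'_0=(4C_\psi)^{-2}$. ∎

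*Proof of Theorem 2.* The deterministic part follows [1], [2]. Let $\chi$ be the set of possible values of $Y_v$, and let $P=\lceil3\log|\chi|/\epsilon\rceil+1$. Suppose that $|\hat H(v_+|v,Q)-H(v_+|v,Q)|\le\epsilon/4$ whenever $|Q|\le P$.

By (2), $|\mathcal N_v|\le\log|\chi|/\epsilon$. A round adds at most $2\log|\chi|/\epsilon$ nodes. So a round that starts inside $\mathcal N_v$ examines only sets of size at most $P$. It continues while a neighbor is missing from $Q$, by (2). It stops as soon as none is missing, by conditional independence. Its last addition is therefore a new neighbor, and the algorithm returns $\mathcal N_v$.

Entropy is uniformly continuous on a fixed alphabet. It thus suffices to estimate at most $Cn^{P+1}$ cell probabilities to a constant accuracy. Lemma 4 and a union bound complete the proof. ∎

*Proof of Proposition 1.* Use $\lfloor n/3\rfloor$ triples, with $\mu=0$, $\beta=l_v=1/2$ and fair $Z$. Each triple has two sources, with self-weight one and $\alpha=1-1/\tau$. Its third node has $\alpha=1/2$ and puts weight one on one of the sources. Any spare nodes are isolated sources. The horizon is $\tau$.

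Lemma 2(a) holds here with $\psi(y)=2y-1/2$. Given the other nodes at the same time, a source equals one with probability in $[1/4,3/4]$, so Lemma 2(b) holds with $c_0=3/16$. By (4), every entropy drop is at least $1/24$.

Both sources vanish on $[-1,T-1]$ with probability $\frac14(1-\frac1{2\tau})^{2T}\ge\frac14e^{-2T/\tau}$. On this event the data do not depend on the choice of parent, and (3) applies. ∎

*Proof of Proposition 2.* Coupling the Poisson variables as in [1] gives $\mathbb E|Y_v-Y_v'|\le(1+L)\mathbb E|X_v-X_v'|$. Put $A_L=(1+L)A$. After $m$ steps, the vector of expected differences is at most $\sum_{j\ge m/d}A_L^j\mathbf 1$.

Fix $z\in(1,1/\rho_0)$. The determinant of $I-zA_L$ has modulus at least $(1-z\rho_0)^n$, and its cofactors have modulus at most $(1+z+zL)^n$. By Cramer's rule, the entries of $\sum_jz^jA_L^j$ are at most $C^n$. The expected differences are therefore at most $nC^nz^{-m/d}$.

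So for some $m=O(n)$, the conditional mean of a cell indicator at time $t$, given $\mathcal F_{t-m}$, is within any prescribed constant of its mean. Apply Azuma's inequality on each residue class modulo $m$, and finish as in Theorem 2. ∎

### A. Detailed Proofs

We begin with the delays. Let $P_{j,k}$ be the law of the total shift between a site of stage $k$ and its ancestor at stage $j$. Put $\omega_{j,k}=\|P_{j,k}\|_2^2$.

**Lemma 5.** (a) The sum of $\ell_k^2$ over the last $m$ stages is at most $CmK$.

(b) There is an absolute integer $m_0$ such that, with either index fixed, the sum of $\omega_{j,k}$ over $k-j\ge m_0$ is at most $1/2$. The full sum is therefore at most $B:=m_0+1$.

*Proof.* At most $m/2^a$ of the last $m$ stages have class $a$. The sum in (a) is thus at most $m\sum_a2^a\lambda_a^2\le CmK\sum_{i\ge0}2^{-i}(i+1)^4$.

For (b), Parseval's identity gives
$$\omega_{j,k}=\int_{-1/2}^{1/2}\prod_{j<i\le k}\big(1-\tfrac89\sin^2(\pi\ell_i\theta)\big)\,d\theta.$$
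Assign to $\theta$ the least $a$ with $D_a|\theta|\ge1/8$, or $a=J$ if there is none. Since $D_0=1$ and $D_{a+1}\le4D_a$, we have $D_a|\theta|\le1/2$. The set assigned to $a$ thus has measure at most $1/D_a$.

If $a<J$, each stage of class $a$ contributes a factor at most $17/18$ on this set, and any $2^{a+1}$ consecutive stages include such a stage. Hence
$$\omega_{j,k}\le\sum_{a=0}^JD_a^{-1}(17/18)^{\lfloor(k-j)/2^{a+1}\rfloor},$$
where the exponent for $a=J$ is zero. The sum over $k-j\ge m_0$ is at most
$$\sum_{a=0}^J\frac{36}{\lambda_a}(17/18)^{\lfloor m_0/2^{a+1}\rfloor}\le\frac{36\cdot4}{600}+36\sum_{a\ge0}2^{-a}(17/18)^{\lfloor m_0/2^{a+1}\rfloor}.$$
Here we bounded $1/\lambda_a$ by the sum of the reciprocals of its three defining terms. The last series does not depend on $J$ and tends to zero as $m_0\to\infty$. ∎

*Proof of Lemma 2.* (a) For a node with one parent, take $\psi(y)=y$. For a mixer, the value $x\in\{0,\frac13,\frac23,1\}$ of its parameter determines both parent bits. The probabilities that $Y_v=1/3$ and $Y_v=2/3$ are positive multiples of $x(1-x)^2$ and $x^2(1-x)$. Together with $1$ and $x=\mathbb E[Y_v|x]$, these span all cubics. Every function of the four values of $x$ is therefore of the form $\mathbb E[\psi(Y_v)|x]$.

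(b) Let $e_k$ be the expected conditional variance of $U_k(t)$ given the earlier stages, so $e_0=1/4$. The innovations at different sites are orthogonal. By Lemma 5,
$$\tfrac14=\mathrm{Var}\,U_k(t)=\sum_{j\le k}e_j\omega_{j,k}\le\tfrac18+\sum_{k-m_0<j\le k}e_j.$$
Also $e_k=\frac29\mathbb E(U_{k-1}(t)-U_{k-1}(t-\ell_k))^2\ge\frac49e_{k-1}$. Together these give $e_k\ge(4/9)^{m_0}/(8m_0)$ for every $k$.

Further conditioning can only decrease an expected conditional variance. If $u=v_k$, conditioning also on $\mathcal F_{-1}$ gives the lower bound $e_k/3$, since $M\le3$.

Otherwise $u$ is $u_k$ or $w_{k+1,r}$, so $Y_u(0)$ is the bit $Y_{u_k}(-r)$, with $r=0$ in the first case. This bit was drawn with bias $y=Y_{v_k}(-r-1)$, or $y=1/2$ if $k=0$. In either case $\mathbb E[y(1-y)]\ge0.3e_k$, because a mixer has $\mathbb E[1-1/M]\ge0.3$.

Condition on all values of $Y$ through time $0$, except this bit and its copies in the delay line. The bit affects the conditioned variables only through $Y_{v_{k+1}}(1-r)$, and only when $r\ge1$ and $k<K$. Indeed, its delayed copy reaches that mixer after time $0$.

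Whatever the bit is, this mixer output equals the mixer's other input with probability at least $1/27$. Given $y$ and the other input, that outcome contributes $ab/(a+b)$ to the expected conditional variance, where $a\ge y/27$ and $b\ge(1-y)/27$. The contribution is at least $y(1-y)/27$, which proves (b). ∎

For Lemma 3, we first show that most lines of descent die out.

**Lemma 6.** A site of stage $j$ has a descendant at stage $j+m\le K$ with probability at most $C/m$.

*Proof.* Start from any set $S_j$ of $w$ sites, and let $S_k$ be its descendants at stage $k$. Given the earlier stages, $W_k=|S_k|$ is a sum of independent bits with total mean $W_{k-1}$. So $W$ is a martingale, and
$$\mathbb E[W_k^2|S_{k-1}]\le W_{k-1}^2+W_{k-1},\qquad\mathbb E[W_k^3|S_{k-1}]\le W_{k-1}^3+3W_{k-1}^2+W_{k-1}.$$

Put $b_i=\mathbb E(W_i-W_{i-1})^2$. Decomposing $\mathbf 1_{S_k}$ into its mean and its orthogonal innovations gives
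$$w=\mathbb E\|\mathbf 1_{S_k}\|_2^2=\|\mathbf 1_{S_j}*P_{j,k}\|_2^2+\sum_{j<i\le k}b_i\omega_{i,k}\le w^2\omega_{j,k}+\sum_{j<i\le k}b_i\omega_{i,k}.$$
Summing over the next $2Bw$ stages yields $2Bw^2\le Bw^2+B\sum_ib_i$. Thus $w'=W_{j+2Bw}$ satisfies
$$\mathbb Ew'=w,\qquad w^2\le\mathbb E(w'-w)^2\le2Bw^2,\qquad\mathbb Ew'^3\le C_1w^3,\tag{5}$$
with an absolute constant $C_1$.

Let $\kappa=1/(2C_1+2+2B)$. Start with population $w=1$ and budget $s=\kappa m/(2B)$. While $1\le w\le s$, run $2Bw$ stages and replace $(w,s)$ by $(w',s')$, where $s'=s-\kappa w\ge s/2$. The budget stays positive, so the procedure stops within $m$ stages.

We claim that $w/(w+s)$ is a supermartingale. By (5) and $w\le2s'$,
$$\mathbb E[(w'-w)^2(w'+s')]\le(C_1+1)w^3+2Bw^2s'\le w^2s'/\kappa.$$
Cauchy–Schwarz then gives $\mathbb E[s'(w'-w)^2/(w'+s')]\ge\kappa w^2$. Since $\mathbb Ew'=w$,
$$\mathbb E\frac{w'}{w'+s'}=\frac w{w+s'}-\frac1{(w+s')^2}\,\mathbb E\frac{s'(w'-w)^2}{w'+s'}\le\frac w{w+s'}-\frac{\kappa w^2}{(w+s')^2}\le\frac w{w+s}.$$
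If the population survives $m$ stages, the procedure stops with $w/(w+s)>1/2$. By optional stopping, this has probability at most $4B/(\kappa m)$. ∎

*Proof of Lemma 3.* Let $S_k$ be the descendants of the site $(0,0)$. We first show that $\mathbb E\,\mathrm{diam}\,S_K\le C$, where $\mathrm{diam}\,\emptyset=0$.

Put $k_i=K-2^{J-i}$ for $0\le i\le J$, and $k_{J+1}=K$. For a site $t$ of stage $k_{i+1}$, let $\Delta_i(t)$ be its shift from its ancestor at stage $k_i$, minus the mean shift. This is a sum of independent centered terms bounded by the $\ell_k$. By Lemma 5(a),
$$\mathbb E\Delta_i(t)^4\le3\Big(\sum_{k>k_i}\ell_k^2\Big)^2\le C4^{-i}K^4.$$
Translation invariance gives $\mathbb E\sum_{t\in S_{k_{i+1}}}\Delta_i(t)^4=\mathbb E\Delta_i(0)^4$.

Let $\Delta_i^*$ be the largest $|\Delta_i(t)|$ over sites of $S_{k_{i+1}}$ with a descendant at stage $K$, or zero if there are none. Having such a descendant is independent of the stages up to $k_{i+1}$. By Lemma 6, it has probability at most $C2^i/K$. Hence $\mathbb E(\Delta_i^*)^4\le C2^{-i}K^3$, and Hölder's inequality gives
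$$\mathbb E\Delta_i^*\le\mathbf P(S_K\ne\emptyset)^{3/4}(C2^{-i}K^3)^{1/4}\le C2^{-i/4}.$$
Since $\mathrm{diam}\,S_K\le2\sum_i\Delta_i^*$, the claim follows.

Now let $F$ be the number of distinct root ancestors of an interval $\mathcal I$ of $T$ sites. Then
$$\mathbb EF=\sum_x\mathbf P\big((x+S_K)\cap\mathcal I\ne\emptyset\big)\le T\,\mathbf P(S_K\ne\emptyset)+\mathbb E\,\mathrm{diam}\,S_K\le C(1+T/K).$$
The root bits are fair and independent of the genealogy. So $U_K$ vanishes on $\mathcal I$ with probability $\mathbb E2^{-F}\ge2^{-\mathbb EF}$. ∎

We turn to the upper bound. The next lemma explains why the factor $J^2$ in the size of the cascade cannot be avoided. It applies to any backward walk whose matrix has spectral radius at most $\rho<1$.

**Lemma 7.** Let $b>1$ and $s_x\ge0$. Suppose that $\sum_xs_x\sum_re^{-2r/b}p_r(y,x)^2\le D$ for every $y$. Then, for every $v$,
$$\sum_xs_x\Gamma_{vx}^2\le\frac{4\pi D\,(b+6\mathbb E_v\zeta)}{(1-\rho)^2\log^2b}.$$

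*Proof. Step 1: ordering the nodes.* For nonempty $U\subseteq V$, let $\nu(x)$ be the probability that the walk from $v$ first enters $U$ at $x$. Then $\Gamma_{vx}=\sum_{y\in U}\nu(y)\Gamma_{yx}$ for $x\in U$. The submatrix $\Gamma_U$ has a nonnegative right eigenvector $\varphi$ with eigenvalue at most $1/(1-\rho)$. Therefore
$$(1-\rho)\sum_{x\in U}\Gamma_{vx}\varphi_x\le\sum_{x\in U}\nu(x)\varphi_x,$$
and some $x\in U$ has $\nu(x)\ge(1-\rho)\Gamma_{vx}$.

Start with $U=V$, where $x=v$ qualifies, and repeatedly remove such a node. Number the nodes $1,\dots,n$ in order of removal. The walk from $v$ then first enters $\{x,\dots,n\}$ at $x$ with probability $h_x\ge(1-\rho)\Gamma_{vx}$. It suffices to bound $F=\sum_xs_xh_x^2$.

*Step 2: a renewal equation.* Call a visit a *record* if its node has a higher number than all nodes visited before. The initial visit counts as a record. Let $q_r(y,x)\le p_r(y,x)$ be the probability that the walk from $y$ has a record at $x$ at time $r$. With $z=e^{-1/b+i\theta}$, define
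$$f_y(\theta)=\sum_xs_x\Big|\sum_rq_r(y,x)z^r\Big|^2\ge0.$$
By Parseval's identity, $\int_0^\pi f_y\,d\theta\le\pi D$.

Run two independent walks from $y$, and list their common record nodes as $y=x_0<x_1<\cdots$. Let $R_k$ and $R_k'$ be the times they take from $x_{k-1}$ to $x_k$. Terms involving a nonexistent $x_k$ are read as zero. Expanding the square gives
$$f_y=\mathbb E_y\sum_{k\ge0}s_{x_k}\prod_{j=1}^kz^{R_j}\bar z^{R_j'}.$$
At a common record, the two walks restart independently. Taking real parts, we obtain
$$f_y=s_y+\mathbb E_y[c_1f_{x_1}],\qquad c_k=e^{-(R_k+R_k')/b}\cos\big(\theta(R_k-R_k')\big).\tag{6}$$

*Step 3: a bound at each frequency.* Start both walks at $v$, so that $F=\mathbb E\sum_{k\ge0}s_{x_k}$. Summing (6) along the common records gives
$$F=f_v+\mathbb E\sum_{k\ge1}(1-c_k)f_{x_k}.\tag{7}$$
For $f,f'\ge0$ and $|c|\le1$, we have $2cff'\le f^2+\frac{1+c}2f'^2$. Multiplying (6) by $2f_y$ therefore yields
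$$2s_yf_y\ge f_y^2-\mathbb E_y\big[\tfrac{1+c_1}2f_{x_1}^2\big].$$
Put $\Xi=\sum_xs_xh_x^2f_x$. Summing the last inequality along the common records gives
$$2\Xi\ge f_v^2+\tfrac12\mathbb E\sum_{k\ge1}(1-c_k)f_{x_k}^2.$$
Cauchy–Schwarz applied to (7) now shows that
$$F^2\le4\,\Xi(\theta)\,(1+\Psi(\theta)),\qquad\Psi=\mathbb E\sum_{k\ge1}(1-c_k).\tag{8}$$

*Step 4: integrating over frequencies.* We have $\int_0^\pi\Xi\,d\theta\le\pi DF$ and $\mathbb E\sum_k(R_k+R_k')\le2\mathbb E_v\zeta$. Moreover,
$$1-c_k\le\frac{R_k+R_k'}b+1-\cos\big(\theta(R_k-R_k')\big),\qquad\int_0^\infty\frac{1-\cos\theta r}{\theta^2}\,d\theta=\frac\pi2|r|.$$
Hence $\int_{1/b}^\pi(1+\Psi)\theta^{-2}d\theta\le b+(2+\pi)\mathbb E_v\zeta$. By (8) and Cauchy–Schwarz,
$$F\log b\le\int_{1/b}^\pi\frac F\theta\,d\theta\le2\sqrt{\pi DF}\,\sqrt{b+6\mathbb E_v\zeta}.$$
Squaring and using Step 1 proves the lemma. ∎

We apply Lemma 7 to time averages of $\sigma_x^2(t)=\mathrm{Var}(Y_x(t)|\mathcal F_{t-1})\le1/4$. Its hypothesis will follow from the boundedness of the observations.

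**Lemma 8.** Let $1\le m\le T$, and let $s_x$ be the average of $\sigma_x^2(t)$ over a given interval of $T$ times. With probability at least $1-ne^{-T/m}$,
$$\sum_xs_x\sum_{r<m}p_r(y,x)^2\le2\quad\text{for every }y.\tag{9}$$

*Proof.* Fix $y$, and put $O(t)=\sum_{r<m}\sum_xp_r(y,x)^2\sigma_x^2(t-r)$. Nodes update independently given the past. So by Lemma 1(c), $O(t)$ is the predictable quadratic variation of the $[0,1]$-valued martingale $\mathbb E[Y_y(t)|\mathcal F_j]$, $t-m\le j\le t$.

At any time, the conditional mean of the remaining variation is at most $1/4$. Following Khas'minskii's moment argument, expand $O(t)^k$ into ordered products and condition from the last factor backward. This gives $\mathbb E[O(t)^k|\mathcal F_{t-m}]\le k!\,4^{-k}$, and hence $\mathbb E[e^{2O(t)}|\mathcal F_{t-m}]\le2$.

The left side of (9) is at most $T^{-1}\sum_tO(t)$, where $t$ ranges over $km$ consecutive times and $k=\lceil T/m\rceil+1\le3T/m$. Iterate the exponential bound in each residue class modulo $m$, and apply Hölder's inequality across the classes. We get $\mathbb E\exp(\frac2m\sum_tO(t))\le2^k$. Thus $\mathbf P(\sum_tO(t)>2T)\le2^ke^{-4T/m}\le e^{-T/m}$. A union bound over $y$ finishes the proof. ∎

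*Proof of Lemma 4.* Distinct values of $Y_v$ differ by at least $(\bar M+1)^{-2}$, so $\phi$ is Lipschitz in each argument with constant $(\bar M+1)^2$. Let $j_0=\lceil C_0\tau/T\rceil$. For a large constant $C_0$, Lemma 1(a), (d) and Markov's inequality give
$$\big|\mathbb E[S|\mathcal F_{-j_0T-1}]-\mathbb ES\big|\le\delta T/2.$$

Reveal the variables $Y_x(t)$, $-j_0T\le t<T$, one at a time in order of time, and consider the Doob martingale of $S$. Put $g_v(x,t)=\sum_{t'=0}^{T-1}p_{t'-t}(v,x)$. By Lemma 1(d), the increment at $(x,t)$ is a centered function of $Y_x(t)$ with Lipschitz constant at most $C\sum_ig_{v_i}(x,t)$. Since $g_v(x,t)\le\Gamma_{vx}\le\tau_*$, the increments are bounded by $C\tau_*$. The predictable quadratic variation is at most $C\max_v\mathcal Q_v$, where
$$\mathcal Q_v=\sum_{t=-j_0T}^{T-1}\sum_xg_v(x,t)^2\sigma_x^2(t).$$

*Reduction to blocks.* For $0\le j\le j_0$, let $s^j_x$ be the average of $\sigma_x^2(t)$ over the block $[-jT,-jT+T)$. Define a damped walk by multiplying the probability of each jump of duration $r$ by $e^{-r/T}$. Its matrix of expected visits is $\Gamma'=\sum_re^{-r/T}p_r$. Its spectral radius is at most $\rho$, and its expected last-visit time is at most $\min\{T,d\tau\}$.

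For $t$ in block $j$, only elapsed times in $[a_j,a_j+2T)$ contribute to $g_v(x,t)$, where $a_j=\max\{j-1,0\}T$. By Lemma 1(b),
$$g_v(x,t)\le e^2\sum_y\nu_j(y)\Gamma'_{yx},$$
where $\nu_j$ has mass $\mathbf P_v(\zeta\ge a_j)$. These masses sum to at most $2+d\tau/T$. Jensen's inequality gives
$$\mathcal Q_v\le e^4(2T+d\tau)F_*,\qquad F_*=\max_{j,y}\sum_xs_x^j(\Gamma'_{yx})^2.\tag{10}$$
Let $\mathcal E$ be the event that (9) holds in every block, with $m$ chosen as follows.

*Case 1: $\tau_*=\tau$.* Take $m=\lceil d\tau\rceil\le T$. On $\mathcal E$, Cauchy–Schwarz shows that each vector $\sum_{r<m}p_r(y,\cdot)$ has $s^j$-weighted $\ell_2$ norm at most $\sqrt{2m}$. By Lemma 1(b), each row of $\Gamma$ has norm at most $\sqrt{2m}\sum_{k\ge0}\mathbf P(\zeta\ge km)\le2\sqrt{2m}$. Thus $F_*\le8m$. Also $j_0\le C$, so Lemma 8 gives $\mathbf P(\mathcal E^c)\le Cne^{-cT/\tau_*}$.

*Case 2: $\tau_*<\tau$.* Take $b=2\tau^{1/4}$ and $m=\lceil b^2\rceil\le5\sqrt\tau\le T$. On $\mathcal E$, the damped walk satisfies the hypothesis of Lemma 7 with
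$$D=2+\tfrac14\sum_{r\ge m}e^{-2r/b}\le3.$$
Since $b\le2\min\{T,d\tau\}$, that lemma gives
$$F_*\le\frac{C\min\{T,d\tau\}}{(1-\rho)^2\log^2\tau}.$$
Here $j_0+1\le C\log^2\tau$, and $T/m\ge wT/\tau_*$ with $w=\sqrt\tau/(5\log^2\tau)\ge c$. As $e^{-w/2}\log^2\tau$ is bounded, Lemma 8 again gives $\mathbf P(\mathcal E^c)\le Cne^{-cT/\tau_*}$.

*Conclusion.* Since $(2T+d\tau)\min\{T,d\tau\}\le3dT\tau$, (10) gives $\max_v\mathcal Q_v\le CT\tau_*$ on $\mathcal E$ in both cases. Freedman's inequality [14] applies to a martingale with increments bounded by $R$. It states that a deviation of at least $x$, together with predictable quadratic variation at most $W$, has probability at most $2\exp(-x^2/(2W+2Rx))$. Taking $x=\delta T/2$, $R=C\tau_*$ and $W=CT\tau_*$ proves the lemma. ∎

## VII. Conclusion

An entropy gap and a small spectral radius do not imply logarithmic sample complexity. For constant activity and failure probability $1/n$, the optimal order under these hypotheses is $n/\log n$, and RecGreedy attains it. The horizon governs the rate, and the spectral condition reduces its cost from $\tau$ to $\tau/\log^2\tau$. If the $\alpha_v$ are bounded away from one, the horizon is bounded. Theorem 2 then gives $O(\log n)$ samples with no spectral condition, as the simulations in [1] suggested.

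Two logarithmic gaps remain. For constant failure probability, we place the worst case between $n/\log^2n$ and $n/\log n$. For state-dependent activity with $(1+L)\rho$ bounded away from one and failure probability $1/n$, we place it between $n/\log n$ and $n\log n$.
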